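\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,mathtools,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Prob}[1]{\mathbb{P}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}

\title{The best binary question for phase retrieval:\\ Maximum cuts of the orthogonality graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-bit phase retrieval locates a real or complex unit vector by asking yes-or-no questions that ignore its phase. We ask which question, among all measurable ones, is most likely to receive different answers from two random orthogonal vectors. In every sufficiently large even dimension $2n$, we show that the best question is unique up to a change of basis: it asks which of two complementary $n$-dimensional subspaces is closer. In the complex case its probability of success is $\frac12+\frac12\binom{2n-2}{n-1}^2 16^{1-n}$. We also find the best question in all large odd dimensions. Together, these results determine the maximum measurable cuts of the orthogonality graph in high dimension. In large even dimensions they give the exact fraction of adversarial bit flips up to which a phaseless binary measurement can keep orthogonal signals apart. The proof rests on a sharp inequality between the $L^1$ and $L^2$ norms of traceless quadratic forms, which needs no restriction on the dimension.
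\end{abstract}

\section{Introduction}

This paper is about the choice of question in one-bit phase retrieval. In that problem, a unit vector $x$ in $\F^d$, where $\F=\R$ or $\C$, has to be estimated up to a unimodular factor from a string of bits. A bit may compare two intensities \cite{MR}, or one intensity with a threshold \cite{CY}. Domel-White and Bodmann \cite{DB} take $d=2n$ and record whether $x$ is closer to the range or to the kernel of a random orthogonal projection $P$ of rank $n$. Their bits are values of
\[
 f_P(x)=\sign\big(\|Px\|^2-\tfrac12\big).
\]
Each of these works fixes a type of question and then bounds the recovery error. Here we allow every possible question and ask whether any is better than $f_P$.

A \emph{question} is a Borel function $f$ from the unit sphere to $\{\pm1\}$ with $f(\lambda x)=f(x)$ whenever $|\lambda|=1$. The uniform bounds in \cite{DB} depend on the probability that a randomly rotated question separates two signals. We consider this probability for signals that are as far apart as possible,
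\[
 \sep(f):=\Prob{f(x)\ne f(y)},\qquad (x,y)\text{ a uniformly random orthonormal pair}.
\]
Repeating a question that depends only on the first coordinate, or any other question, in many random orientations encodes orthogonal signals by strings at relative distance about $\sep(f)$. Thus $\sep(f)$ governs how many false answers it takes to confuse them. We write $c_n=\sep(f_P)$ for $P$ of rank $n$ on $\F^{2n}$.

\emph{Even Dimensions.} For all sufficiently large $n$, every question on $\F^{2n}$ satisfies
\[
 \sep(f)\le c_n,
\]
with equality only if $f=f_P$ almost everywhere for some $P$ of rank $n$. Theorem~\ref{thm:even} includes a stability estimate. Over both fields $c_n=\frac12+\frac1{2\pi n}+O(n^{-2})$, and over $\C$
\begin{equation}\label{eq:closed}
 c_n=\frac12+\frac12\left[\binom{2n-2}{n-1}4^{1-n}\right]^2 .
\end{equation}
Consequently, $c_n/2$ is the exact threshold for the fraction of adversarial bit flips under which a list of questions can keep all orthogonal signals apart. The measurement of \cite{DB} attains it, see Corollary~\ref{cor:faulty}.

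\emph{Odd Dimensions.} For all sufficiently large odd $d$, the optimal questions are exactly
\[
 \pm\sign\big(\|Px\|^2-t_d\big),\qquad \operatorname{rank}P=\tfrac{d+1}2,
\]
where the threshold $t_d$ is given in Theorem~\ref{thm:odd}.

We do not compute the dimension from which these statements hold, and we leave exact optimality in small dimensions open. For every $n$, Corollary~\ref{cor:all} places the optimum within an explicit $O(n^{-3})$ of $c_n$.

Maximizing $\sep(f)$ is the measurable maximum cut problem for the graph that joins orthogonal lines. We have not found this problem in the literature. The best bounds that we can extract from earlier work are
\begin{equation}\label{eq:old}
 \frac12+\frac1\pi\arcsin\frac1{d-1}\le\sup_f\sep(f)\le\frac12+\frac1{2(d-1)},
\end{equation}
and they differ by a factor of about $\pi/2$ in the excess over $\frac12$. The lower bound is hyperplane rounding \cite{GW,BJS} applied to the matrices $xx^*-I/d$. The upper bound follows from the eigenvalues computed in \cite{GLTZ}. For the graphs that join points of a sphere whose angle is at least a given value, Feige and Schechtman \cite{FS} showed that hemispheres are maximum cuts. Juliano \cite{Ju} used this to show that the constant $1/\pi$ in \cite{BJS} is sharp. For the real orthogonality graph, the largest independent sets were recently shown to be projective caps \cite{IGPBF}. Our maximizers are instead tubes around subspaces of half the dimension. Such tubes also occur in Viana's solution of the isoperimetric problem in real projective space \cite{Vi}.

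We expand $\sep(f)$ in spherical harmonics, maximize the leading term with a stability estimate, and show that the other terms cannot make up for a loss in it. This outline follows Heilman's approach to Gaussian noise stability of symmetric sets at low correlation \cite{He}, which he carried out on the line. In our problem the small parameter is $1/d$, and the stability of the leading term itself degenerates as $d$ grows, so the two rates have to be compared. The leading term is controlled by the mean of $|x^*Ax|$ for traceless $A$. This mean is known up to absolute factors from the study of the uniform quantum measurement \cite{MWW}, and we find its exact maximizers in even dimension.

The rest of this section sets up the harmonic expansion and proves \eqref{eq:closed}. Section~\ref{sec:quad} treats the leading term. Section~\ref{sec:even} settles large even dimensions and ends with the application to faulty measurements. Section~\ref{sec:odd} settles large odd dimensions.

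\textbf{Notation:} As in \cite{DB}, $\beta=\frac12$ for $\F=\R$ and $\beta=1$ for $\F=\C$. We assume $d\ge2$ and put $N=\beta d$. Functions on the sphere are real and phase invariant, and $\E$, $\ip\cdot\cdot$ and $\|\cdot\|_p$ refer to the uniform probability measure. For Hermitian $A$ we write $|A|=(\tr A^2/d)^{1/2}$. Gamma variables have scale one and are independent. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Harmonic Expansion of the Separation Probability}

Let $\Pi_j$ project onto the phase-invariant spherical harmonics of degree $2j$, and let $W_j(f)=\|\Pi_jf\|_2^2$. On the range of $\Pi_j$, the rescaled spherical Laplacian $L=-\Delta/(4N)$ has eigenvalue $\Lambda_j=j+j(j-1)/N$. Let $Tf(x)$ be the average of $f$ over the unit sphere of $x^\perp$. On the same range, $T$ has eigenvalue $(-1)^j\prod_{l=0}^{j-1}\frac{\beta+l}{N-\beta+l}$, see \cite{GLTZ}. Since $\sep(f)=\frac12-\frac12\ip f{Tf}$, we obtain
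\begin{equation}\label{eq:J}
 \sep(f)=\frac12+\frac{J(f)}{2(d-1)},\qquad J(f)=-(d-1)(\E f)^2+W_1(f)+\ip f{Kf},
\end{equation}
where
\[
 K=\sum_{j\ge2}s_j\Pi_j,\qquad s_j=(-1)^{j+1}\prod_{l=1}^{j-1}\frac{\beta+l}{N-\beta+l}.
\]
The sequence $|s_j|$ is nonincreasing, and $|s_j|\le\min\{1,\,j!\,N^{1-j}\}$.

The range of $\Pi_1$ consists of the forms
\[
 q_A(x)=\sqrt{N+1}\;x^*Ax,\qquad A\text{ Hermitian and traceless}.
\]
For a Hermitian matrix $A$ with eigenvalues $a_1,\dots,a_d$, put $G=\sum_l a_l\gamma_l$, where the $\gamma_l$ are gamma variables of shape $\beta$. By polar decomposition of a Gaussian vector, $G$ is distributed as $x^*Ax$ times an independent gamma variable of shape $N$. Hence
\begin{equation}\label{eq:fourier}
 \E|x^*Ax|=\frac{\E|G|}N=\frac2{\pi N}\int_0^\infty\Big(1-\re\prod_l(1-ia_l\xi)^{-\beta}\Big)\frac{d\xi}{\xi^2}.
\end{equation}
The $j$-th cumulant of $G$ is $\beta(j-1)!\tr A^j$. For traceless $A$ this gives
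\begin{equation}\label{eq:moments}
 \|q_A\|_2=|A|,\qquad \|q_A\|_6\le C|A|.
\end{equation}

\subsection{Questions Defined by a Subspace}\label{sub:model}

Let $P$ be an orthogonal projection of rank $k$, with $0<k<d$. Then $u=\|Px\|^2$ has the distribution $\mathrm{Beta}(\beta k,\beta(d-k))$. We standardize it by setting
\[
 \eta=\frac{2k}d-1,\qquad \sigma=\sqrt{\frac{1-\eta^2}{4(N+1)}},\qquad
 A_P=\frac{2P-(1+\eta)I}{\sqrt{1-\eta^2}},\qquad z=\frac{u-k/d}\sigma=q_{A_P}.
\]
From $|\nabla u|^2=4u(1-u)$ we get
\[
 \frac{|\nabla z|^2}{4N}=w(z):=1+\frac1N-bz-\frac{z^2}N,\qquad b=\frac\eta{N\sigma}.
\]
The density $\rho$ of $z$ satisfies $(w\rho)'=-z\rho$, and $L$ acts on functions of $z$ by $L\psi=-(w\rho\psi')'/\rho$. The orthonormal polynomials $p_j$ for $\rho$, taken with positive leading coefficients, therefore satisfy $Lp_j=\Lambda_jp_j$. Let
\[
 g_\theta=\sign(z-\theta),\qquad M(\theta)=2w(\theta)\rho(\theta).
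\]
Integrating $\Lambda_jp_j\rho=-(w\rho p_j')'$ against $g_\theta$ gives
\begin{equation}\label{eq:coeff}
 \Pi_jg_\theta=\Lambda_j^{-1}M(\theta)p_j'(\theta)\,p_j(z),\qquad j\ge1.
\end{equation}
In particular $\Pi_1g_\theta=M(\theta)z$ and $M(0)=\E|z|$. If $\eta=0$, then $g_0=f_P$, and by symmetry only odd $j$ occur in its expansion.

We can also compute $Tg_\theta$ directly. The compression of $P$ to $x^\perp$ has the eigenvalue $1$ repeated $k-1$ times, the eigenvalue $0$ repeated $d-k-1$ times, and the eigenvalue $1-u$. Let $\Gamma_+,\Gamma_-,\gamma$ be gamma variables of shapes $\beta(k-1)$, $\beta(d-k-1)$, $\beta$. With $t=k/d+\sigma\theta$, we have
\begin{equation}\label{eq:Tg}
 Tg_\theta(x)=\E\,\sign\big((1-t)\Gamma_+-t\Gamma_-+(1-u-t)\gamma\big),
\end{equation}
where the expectation is over the gamma variables.

\begin{prop}
For $\F=\C$ and every $n\ge1$, formula \eqref{eq:closed} holds.
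\end{prop}
\begin{proof}
Clearly $c_1=1$, so let $n\ge2$. By \cite[Section 3.2]{DB}, the $2\times2$ corner of a uniformly random $2P-I$ has eigenvalues $\lambda,\lambda'$ with density proportional to $(\lambda-\lambda')^2[(1-\lambda^2)(1-\lambda'^2)]^{n-2}$, and an independent uniform eigenbasis. Its diagonal entries are $\frac12(\lambda+\lambda')\pm\frac12(\lambda-\lambda')\xi$, with $\xi$ uniform on $[-1,1]$. Their signs differ with conditional probability $(1-|\lambda+\lambda'|/|\lambda-\lambda'|)_+$.

Let $U,V$ be independent with density $\varphi(u)=\varphi(0)(1-u^2)^{n-2}$ on $[0,1]$, and let $\mu=\E U=\varphi(0)/(2n-2)$. Only eigenvalues of opposite signs contribute, so
\[
 c_n=\frac{\E[(U+V)\min(U,V)]}{2\E U^2}=\frac{\mu^2+2\E[U^2;\,V>U]}{2\E U^2}.
\]
The identity $(u(1-u^2)\varphi)'=(1-(2n-1)u^2)\varphi$ shows that $\E U^2=1/(2n-1)$. Integrating it against $\Prob{V>u}$ gives
\[
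 \tfrac12-(2n-1)\E[U^2;\,V>U]=\int_0^1u(1-u^2)\varphi(u)^2\,du=(n-1)\mu^2 .
\]
Thus $c_n=\frac12+\frac12\mu^2$, and $\mu=\Gamma(n-\frac12)/(\sqrt\pi\,\Gamma(n))=\binom{2n-2}{n-1}4^{1-n}$.
\end{proof}

\section{A sharp bound for traceless quadratic forms}\label{sec:quad}

If $\Pi_1f$ is a multiple of $q_A$ with $|A|=1$, then $W_1(f)=\ip f{q_A}^2\le(\E|q_A|)^2$. In this section we bound $\E|q_A|$ by
\[
 \kappa:=\frac{2\sqrt{N+1}}\pi\int_0^\infty(1+t^2)^{-N/2-1}\,dt=\frac{2\sqrt{N+1}}{N\,B(\frac12,\frac N2)} .
\]
This is the mean absolute value of a standardized $\mathrm{Beta}(N/2,N/2)$ variable, and $\kappa^2=2/\pi+O(1/N)$. There are two steps:
\begin{enumerate}
\item[(1)] We move the integral \eqref{eq:fourier} to its path of steepest descent, a classical device \cite{Da} that removes all oscillation.
\item[(2)] At each point of that path we apply the inequality of arithmetic and geometric means.
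\end{enumerate}
Throughout the section, $A$ is traceless with $|A|=1$ and has eigenvalues $a_1,\dots,a_d$.

\subsection{The path of steepest descent}

\begin{lem}\label{lem:path}
Let $\mu_N$ be the probability measure on $(0,\infty)$ with density proportional to $(1+t^2)^{-N/2-1}$. There is a curve $\zeta(t)$, $t>0$, in the upper half-plane such that
\[
 \prod_l|1-a_l\zeta(t)|^{2/d}=1+t^2
 \qquad\text{and}\qquad
 \E|q_A|=\kappa\int\frac{t\,\im\zeta(t)}{|\zeta(t)|^2}\,d\mu_N(t).
\]
\end{lem}
\begin{proof}
With principal logarithms, $F(\zeta)=\sum_l\log(1-a_l\zeta)$ is holomorphic in the upper half-plane and near $0$. It satisfies $F(0)=F'(0)=0$, $F''(0)=-d$, and
\[
 \im F'(\zeta)=-\im\zeta\sum_l\frac{a_l^2}{|1-a_l\zeta|^2}<0\qquad\text{for }\im\zeta>0.
\]
Along each line $\im\zeta=\xi>0$, the function $\im F$ thus decreases strictly from $\pi\#\{a_l<0\}>0$ to $-\pi\#\{a_l>0\}<0$. It has a unique zero $\zeta_\xi$, which depends smoothly on $\xi$. The implicit function theorem, applied to $\im F/\im\zeta$ at the origin, extends the curve smoothly to $\zeta_0=0$.

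The real function $F(\zeta_\xi)$ has positive derivative, because
\[
 1=\im\frac{d\zeta_\xi}{d\xi}=\frac{dF(\zeta_\xi)}{d\xi}\,\im\frac1{F'(\zeta_\xi)} .
\]
Since $|1-a_l\zeta|\ge|a_l|\im\zeta$, we have $\re F\to\infty$ uniformly as $\im\zeta\to\infty$. So we may parametrize the curve by $F(\zeta(t))=\frac d2\log(1+t^2)$. This is the first identity.

By \eqref{eq:fourier},
\[
 \E|q_A|=\frac{2\sqrt{N+1}}{\pi N}\,\re\left(i\int_0^{i\infty}\frac{1-e^{-\beta F(\zeta)}}{\zeta^2}\,d\zeta\right).
\]
The integrand is holomorphic at $0$, and its integral over any horizontal segment at a large height $\xi$ is $O(1/\xi)$. By Cauchy's theorem we may integrate along $\zeta(t)$, where $e^{-\beta F}=(1+t^2)^{-N/2}$. Integration by parts produces no boundary terms and turns the integral into $\int_0^\infty\zeta(t)^{-1}Nt(1+t^2)^{-N/2-1}dt$. Finally, $\re(i/\zeta)=\im\zeta/|\zeta|^2$.
\end{proof}

\subsection{Reflections maximize the mean absolute value}

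The squared distance from $A$ to the nearest reflection is
\[
 v(A)=\frac1d\sum_l(|a_l|-1)^2\le2 .
\]

\begin{thm}\label{thm:quad}
For every $d\ge2$ and every traceless Hermitian $A$ with $|A|=1$,
\[
 \E|q_A|\le\kappa-\frac cN\,v(A).
\]
Moreover, $\E|q_A|=\kappa$ if and only if $A^2=I$.
\end{thm}
\begin{proof}
Fix $t$ and write $\zeta(t)=re^{i\phi}$, $R_l=|1-a_l\zeta(t)|$ and $R=\sqrt{1+r^2}$. Then
\begin{equation}\label{eq:Rl}
 R_l^2-R^2=r^2(a_l^2-1)-2a_lr\cos\phi .
\end{equation}
The numbers $R_l^2$ have arithmetic mean $1+r^2$ and geometric mean $1+t^2$. Hence $t\le r$, and $\epsilon(t):=1-(t/r)\sin\phi\ge0$. By Lemma~\ref{lem:path}, $\kappa-\E|q_A|=\kappa\int\epsilon\,d\mu_N$.

We claim that $\epsilon\ge t^2v(A)/121$ for $t\le1$. We may assume $\epsilon\le\frac12$. Both $t/r$ and $\sin\phi$ are at least $1-\epsilon$, so $r\le2$, $r^2-t^2\le2\epsilon r^2$ and $\cos^2\phi\le2\epsilon$. The mean of the $R_l$ is at least $\sqrt{1+t^2}$, and therefore
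\[
 \frac1d\sum_l(R_l-R)^2\le2R\big(R-\sqrt{1+t^2}\big)\le2(r^2-t^2)\le4\epsilon r^2 .
\]
Since $R_l+R\le4(1+|a_l|)$, dividing \eqref{eq:Rl} by $1+|a_l|$ gives
\[
 r^2\big||a_l|-1\big|\le4|R_l-R|+2r|\cos\phi| .
\]
Taking quadratic means yields $r^2\sqrt{v(A)}\le11r\sqrt\epsilon$, which proves the claim.

The interval $[\frac12N^{-1/2},N^{-1/2}]$ has $\mu_N$-measure at least $c$, so the inequality follows. If $A^2=I$, then $q_A$ is a standardized $\mathrm{Beta}(N/2,N/2)$ variable and $\E|q_A|=\kappa$.
\end{proof}

\begin{cor}\label{cor:all}
For every $n\ge1$ and $d=2n$,
\[
 \frac12+\frac{\kappa^2}{2(d-1)}\le c_n\le\sup_f\sep(f)\le\frac12+\frac{\kappa^2+s_3(1-\kappa^2)}{2(d-1)},\qquad s_3\le\frac6{N^2}.
\]
\end{cor}
\begin{proof}
Only odd $j$ occur in $f_P$, so $J(f_P)\ge W_1(f_P)=\kappa^2$. Every question satisfies $J(f)\le W_1(f)+s_3(1-W_1(f))$ and $W_1(f)\le\kappa^2$.
\end{proof}

In $\C^4$, for example, \eqref{eq:old} confines the optimum to $[0.608,0.667]$. The corollary and \eqref{eq:closed} confine it to $[0.625,0.633]$.

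\section{From the leading term to exact optimality}\label{sec:even}

From now on $d$ exceeds a suitable absolute constant. Suppose that $\sqrt{W_1(f)}$ falls short of $\kappa$ by $\delta$. We close the gap in Corollary~\ref{cor:all} as follows:
\begin{enumerate}
\item[(1)] In a weighted $L^1$ sense, $f$ is within $O(N\delta)$ of a question defined by a subspace.
\item[(2)] The higher harmonics gain at most $O(N^{-2})$ times this distance. A subspace of the wrong dimension needs a separate estimate.
\item[(3)] The total gain is $O(\delta/N)$, which is less than the loss.
\end{enumerate}

\subsection{Distance from a question defined by a subspace}

We use the notation of Section~\ref{sub:model}. In this subsection and in Lemma~\ref{lem:high} we assume $|\eta|\le\frac12$ and $|\theta|\le1$. Then $|b|\le C|\eta|/\sqrt N$ and $|z|\le C\sqrt N$. By \eqref{eq:moments} and H\"older's inequality, $c\le M(0)\le1$. Since $(\log M)'=-z/w$, it follows that
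\begin{equation}\label{eq:density}
 c\le w,\ \rho,\ M\le C\qquad\text{on }[-2,2].
\end{equation}

The recursion $\E z^{l+1}=l\,\E[w(z)z^{l-1}]$ shows that each moment of $z$ is an analytic function of $(b,1/N)$ near the origin, where it takes its Gaussian value. So the coefficients of $p_2,p_3,p_4$ are analytic there too. Changing the sign of $b$ turns $p_j(z)$ into $(-1)^jp_j(-z)$. Hence $p_3(0)$ is odd in $b$. As functions of $(b,\theta)$, the values $p_2'(\theta)$ and $p_4'(\theta)$ are odd, and $p_3'(\theta)$ is even. Let $\omega$ be the value of $(p_3'(0)/\Lambda_3)^2$ at $b=0$, which is bounded and depends only on $N$. With \eqref{eq:coeff} we obtain
\begin{equation}\label{eq:low}
\begin{gathered}
 W_2(g_\theta)+W_4(g_\theta)+\big|W_3(g_\theta)-\omega M(\theta)^2\big|\le C(b^2+\theta^2),\\
 |p_3(z)|\le C(|b|+|z|+|z|^3).
\end{gathered}
\end{equation}

The first lemma is the dual form of a trace inequality on the hypersurface $z=\theta$.

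\begin{lem}\label{lem:trace}
If $|h|\le2$ and $\cD=\E[|h||z-\theta|]$, then
\[
 \sum_{j\ge0}\frac{W_j(h)}{1+\Lambda_j}\le C\cD\qquad\text{and}\qquad(\E|h|)^2\le C\cD .
\]
\end{lem}
\begin{proof}
Write $x=\sqrt u\,x_++\sqrt{1-u}\,x_-$, with unit vectors $x_+$ and $x_-$ in the range and kernel of $P$. The pair $(x_+,x_-)$ is independent of $z$. Fix this pair and let $H=\int_{\theta-1}^{\theta+1}|h|\rho\,dz$. As $|h|\rho\le C$ on this interval, at least half of the mass $H$ lies at distance at least $cH$ from $\theta$. Thus $H^2\le C\int|h||z-\theta|\rho\,dz$.

For smooth $\psi$, the Sobolev inequality on an interval and \eqref{eq:density} give
\[
 \sup_{|z-\theta|\le1}\psi^2\le C\int\big(\psi^2+w(\partial_z\psi)^2\big)\rho\,dz .
\]
The curves with $(x_+,x_-)$ fixed are gradient lines of $z$, so $w(\partial_z\psi)^2\le|\nabla\psi|^2/(4N)$. Averaging over $(x_+,x_-)$ and using the Cauchy--Schwarz inequality, we get
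\[
 \E\big[|h\psi|;\,|z-\theta|\le1\big]^2\le C\cD\ip\psi{(I+L)\psi}.
\]
On the remaining set we use $\E[h^2;\,|z-\theta|>1]\le2\cD$. Altogether, $\ip h\psi^2\le C\cD\ip\psi{(I+L)\psi}$. Take for $\psi$ the partial sums of $\sum_j(1+\Lambda_j)^{-1}\Pi_jh$ to obtain the first inequality. Its term $j=0$, applied to $|h|$, is the second.
\end{proof}

For a question $f$ we measure the distance from $g_\theta$ by
\[
 \cE=\E\big[|h|\,(|z-\theta|+|z-\theta|^3)\big],\qquad h=g_\theta-f .
\]

\begin{lem}\label{lem:dist}
Let $A$ be traceless and Hermitian, and put $e=|q_A-\theta|-f\cdot(q_A-\theta)\ge0$. Then
\[
 \cE\le C\big(N\,\E e+|A-A_P|^2\big).
\]
\end{lem}
\begin{proof}
With $B=A_P-A$ we have, pointwise,
\begin{equation}\label{eq:pointwise}
 |h||z-\theta|=h\cdot(z-\theta)\le e+hq_B .
\end{equation}
Lemma~\ref{lem:trace} bounds $W_1(h)$, so $\cD\le\E e+C\sqrt\cD\,|B|$ and hence $\cD\le2\E e+C|B|^2$. Now multiply \eqref{eq:pointwise} by $(z-\theta)^2$, which is at most $CN$. By \eqref{eq:moments},
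\[
 \E\big[|h||z-\theta|^3\big]\le CN\,\E e+\E\big[h^2|z-\theta|\big]^{1/2}\,\E\big[|z-\theta|^3q_B^2\big]^{1/2}\le CN\,\E e+C\sqrt\cD\,|B| .\qedhere
\]
\end{proof}

\subsection{Control of the higher harmonics}

\begin{lem}\label{lem:high}
Suppose that $|b|+|\theta|\le1/N$, and that either $\E f=\E g_\theta$ or $\eta=\theta=0$. Then
\[
 \ip f{Kf}\le\ip{g_\theta}{Kg_\theta}+CN^{-2}\cE .
\]
\end{lem}
\begin{proof}
We must bound $\ip h{Kh}-2\ip h{Kg_\theta}$. For $j\ge3$ and $N\ge6$, consecutive terms of the sequence $j^2|s_j|$ have ratio at most $(j+1)^3/(j^2(j+N-1))\le1$. Hence $(1+\Lambda_j)|s_j|\le CN^{-2}$ for all $j\ge3$. As $s_2<0$, Lemma~\ref{lem:trace} gives $\ip h{Kh}\le CN^{-2}\cE$.

Write $Kg_\theta=V(z)$. This function differs from $-(d-1)Tg_\theta$ by an affine function of $z$. In \eqref{eq:Tg} we have $\frac15\le t\le\frac45$, so the characteristic function of $(1-t)\Gamma_+-t\Gamma_-$ has modulus at most $(1+\xi^2/25)^{-(N-2\beta)/2}$. By Fourier inversion, the second derivative of its density is $O(N^{-3/2})$ everywhere. Differentiating \eqref{eq:Tg} three times gives
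\[
 |V'''|\le Cd\,\sigma^3N^{-3/2}\le CN^{-2}.
\]
By \eqref{eq:low}, we also have $\|V\|_2^2\le s_2^2W_2(g_\theta)+s_3^2\le CN^{-4}$. These two bounds and \eqref{eq:moments} show that the quadratic Taylor polynomial of $V$ at $\theta$ has $L^2$ norm $O(N^{-2})$. By \eqref{eq:density}, its coefficients are $O(N^{-2})$. Therefore
\[
 |V(z)-V(\theta)|\le CN^{-2}\big(|z-\theta|+|z-\theta|^3\big).
\]
Finally $V(\theta)\E h=0$, since either $\E h=0$, or $V$ is odd and $\theta=0$. Thus $|\ip hV|\le CN^{-2}\cE$.
\end{proof}

We now associate a subspace with an arbitrary question $f$. Write $\Pi_1f=\alpha q_A$ with $\alpha\ge0$ and $|A|=1$, and put $\delta=\kappa-\alpha$. Let $P$ be the spectral projection of $A$ for $[0,\infty)$, so that $|2P-I-A|^2=v(A)$. Taking the trace of this difference gives $\eta^2\le v(A)$. Also $|A-A_P|^2\le v(A)$, because $\tr(AA_P)\ge\tr(A(2P-I))$. Since $\delta=(\kappa-\E|q_A|)+\E[|q_A|-fq_A]$, Theorem~\ref{thm:quad} yields
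\begin{equation}\label{eq:deficit}
 \max\{\eta^2,\,|A-A_P|^2\}\le v(A)\le CN\delta,\qquad \E\big[|q_A|-fq_A\big]\le\delta .
\end{equation}
If $|\eta|\le\frac12$ and $\theta=0$, Lemma~\ref{lem:dist} then gives
\begin{equation}\label{eq:E}
 \cE\le CN\delta .
\end{equation}

When $\eta\ne0$, integrality of the rank forces a loss large enough to absorb all terms with $j\ge5$. Put $J_0=\kappa^2(1+s_3\omega)$.

\begin{prop}\label{prop:unequal}
If the projection associated with $f$ has $\eta\ne0$, then
\[
 J(f)\le J_0-c\delta-(d-1)(\E f)^2 .
\]
\end{prop}
\begin{proof}
We first show that $W_3(f)\le\omega\kappa^2+CN\delta$. If $|\eta|>\frac12$, then $N\delta\ge c$ by \eqref{eq:deficit}, and there is nothing to prove. Otherwise let $h=g_0-f$, so that
\[
 W_3(f)=W_3(g_0)-2\ip h{\Pi_3g_0}+W_3(h).
\]
Theorem~\ref{thm:quad} gives $M(0)\le\kappa$, so $W_3(g_0)\le\omega\kappa^2+Cb^2$ by \eqref{eq:low}. We have $|\Pi_3g_0|\le|p_3(z)|$. By \eqref{eq:low} and Lemma~\ref{lem:trace}, the other two terms are at most $C(|b|\,\E|h|+\cE)\le C(b^2+\cE)$. Since $b^2\le C\delta$ and $\cE\le CN\delta$, the bound on $W_3(f)$ follows.

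Next, $|\eta|\ge1/d$ and \eqref{eq:deficit} imply $\delta\ge cN^{-3}$, so $s_5\le CN^{-4}\le C\delta/N$. Therefore
\[
 \ip f{Kf}\le s_3W_3(f)+s_5\le s_3\omega\kappa^2+C\delta/N .
\]
Insert this and $W_1(f)=\alpha^2\le\kappa^2-\kappa\delta$ into \eqref{eq:J}.
\end{proof}

\subsection{The optimal question in even dimensions}

\begin{thm}\label{thm:even}
There are absolute constants $n_0$ and $c>0$ with the following property. If $n\ge n_0$ and $f$ is a question on $\F^{2n}$, then for some orthogonal projection $P'$ of rank $n$,
\[
 \sep(f)\le c_n-\frac c{n^3}\,\Prob{f(x)\ne f_{P'}(x)}^2 .
\]
\end{thm}
\begin{proof}
Let $J_*$ be the value of $J$ on the questions $f_{P'}$ with $P'$ of rank $n$. Only odd $j$ contribute to it, so $J_*\ge J_0$. Associate $A$, $P$ and $\delta$ with $f$ as above. If $\eta\ne0$, Proposition~\ref{prop:unequal} gives $J(f)\le J_*-c\delta$. If $\eta=0$, Lemma~\ref{lem:high} and \eqref{eq:E} give
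\[
 J(f)\le\kappa^2-\kappa\delta+\ip{f_P}{Kf_P}+C\delta/N\le J_*-c\delta .
\]
In both cases $\sep(f)\le c_n-c\delta/N$.

Choose $P'$ of rank $n$ with $P'\le P$ or $P'\ge P$. As $n\eta$ is an integer, $|2P-2P'|^2=2|\eta|\le2n\eta^2$. Hence $|A-A_{P'}|^2\le CN^2\delta$ by \eqref{eq:deficit}. Lemmas~\ref{lem:trace} and~\ref{lem:dist}, applied to $P'$ with $\theta=0$, give $(\E|f-f_{P'}|)^2\le CN^2\delta$, which completes the proof.
\end{proof}

We turn to faulty measurements. Let $\Phi=(f_1,\dots,f_m)$ be a list of questions, and suppose that at most a fraction $\tau$ of the answers are false. The \emph{feasible set} of a received string $s\in\{\pm1\}^m$ is $\{x: d_H(\Phi(x),s)\le\tau\}$, where $d_H$ is the normalized Hamming distance. If this set contains an orthogonal pair, then in the metric $\|xx^*-yy^*\|$ it has the same diameter as the whole sphere.

\begin{cor}\label{cor:faulty}
Let $d=2n$ with $n\ge n_0$, and let $\epsilon,D>0$.
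\begin{enumerate}
\item[(i)] If $\tau\ge c_n/2+1/(2m)$, then every list of $m$ questions has a feasible set that contains two orthogonal vectors.
\item[(ii)] Let $0\le\tau\le c_n/2-\epsilon$ and $m\ge C\epsilon^{-2}(n+D)$. Let $f_j=f_{P_j}$ for independent uniform projections $P_j$ of rank $n$. With probability at least $1-e^{-D}$, all vectors $x,y$ that share a feasible set satisfy $|x^*y|\ge\epsilon$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i) we average, as in Plotkin's bound for codes. By Theorem~\ref{thm:even}, the mean of $d_H(\Phi(x),\Phi(y))$ over orthonormal pairs is at most $c_n$. Choose a pair at distance at most $c_n$, and a string as near as possible to halfway between its two answer strings.

For (ii), let $\pi(x,y)$ be the probability that a random $f_P$ separates $x$ and $y$. It satisfies the triangle inequality and equals $c_n$ on orthogonal pairs. It is at most $\|xx^*-yy^*\|$ by \cite[Section 3.2]{DB}. The sets $\{P:f_P(x)\ne f_P(y)\}$ are defined by two quadratic inequalities in at most $8n$ real parameters, so they form a class of VC dimension $O(n)$ \cite{GJ}. The expected uniform deviation of empirical frequencies over this class is $O(\sqrt{n/m})$ \cite[Section 8.3]{Ve}. By the bounded differences inequality, with the stated probability we have $\pi(x,y)\le d_H(\Phi(x),\Phi(y))+\epsilon$ for all $x,y$.

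Suppose that $x$ and $y$ share a feasible set, and let $y'$ be a unit vector in $x^\perp$ nearest to $y$. Then $c_n\le\pi(x,y)+\pi(y,y')\le2\tau+\epsilon+|x^*y|$.
\end{proof}

\section{From even to odd dimensions}\label{sec:odd}

In odd dimensions there is no traceless reflection, so Theorem~\ref{thm:quad} has no case of equality. We proceed in three steps:
\begin{enumerate}
\item[(1)] We expand $J(g_\theta)$ accurately enough to distinguish neighboring ranks.
\item[(2)] We prove a local version of Theorem~\ref{thm:quad} that is centered at $A_P$.
\item[(3)] We use Proposition~\ref{prop:unequal} to bring every good question within reach of the local version.
\end{enumerate}
In the next two lemmas, the implied constants and the lower bound on $d$ may depend on the implied constants in the hypotheses. These are absolute in our application.

\subsection{Nearly balanced subspaces}

\begin{lem}\label{lem:rank}
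If $\eta=O(N^{-1})$ and $\theta=O(N^{-3/2})$, then
\[
 J(g_\theta)=J_0-\kappa^2\Big(\frac{2\eta^2}{3N}+\theta^2\Big)-(d-1)(\E g_\theta)^2+O(N^{-4}).
\]
The median $\theta_0$ of $z$ satisfies $\theta_0^2\le4\eta^2/N+O(N^{-4})$.
\end{lem}
\begin{proof}
Write $\Gamma(s)=\sqrt{2\pi}\,s^{s-1/2}e^{-s+\nu(s)}$, so that $\nu''(s)=1/(6s^3)+O(s^{-5})$. Evaluating the beta density at its mean gives
\[
 M(0)=\sqrt{\frac{2(N+1)}{\pi N}}\,\exp\Big(\nu(N)-\nu\big(\tfrac{1+\eta}2N\big)-\nu\big(\tfrac{1-\eta}2N\big)\Big).
\]
For $\eta=0$ this expression equals $\kappa$. Using also $(\log M)'=-z/w$, we get
\[
 W_1(g_\theta)=M(\theta)^2=\kappa^2\Big(1-\frac{2\eta^2}{3N}-\theta^2\Big)+O(N^{-4}).
\]
Since $b^2+\theta^2=O(N^{-3})$, the bounds \eqref{eq:low} give $\ip{g_\theta}{Kg_\theta}=s_3\omega\kappa^2+O(N^{-4})$. This proves the expansion.

The median of a beta distribution with both parameters above $1$ lies between its mean and its mode \cite{GM}. For $z$ these are $0$ and $b/(1-2/N)$, and $b^2=4\eta^2/N+O(N^{-4})$.
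\end{proof}

\begin{lem}\label{lem:local}
Let $\eta=O(N^{-1})$ and $\theta=O(N^{-3/2})$. Let $A$ be traceless and Hermitian and commute with $P$, with $|A|=1$ and $|A-A_P|=O(N^{-1})$. Then
\[
 \E|q_A-\theta|\le\E|z-\theta|-\frac cN|A-A_P|^2 .
\]
\end{lem}
\begin{proof}
Subtract $\theta I/\sqrt{N+1}$ from $A_P$ and from $A$. Denote the resulting eigenvalues, in a common eigenbasis, by $a_l$ and $a_l+\epsilon_l$. The $a_l$ take two values $a_\pm=\pm1+O(N^{-1})$, and
\[
 Q:=\sum_l\epsilon_l^2=d\,|A-A_P|^2=O(N^{-1}).
\]
The two lists have the same sum and the same sum of squares, so $\sum_l\epsilon_l=0$ and $\sum_la_l\epsilon_l=-Q/2$.

Fix $\xi>0$, and let $\psi(a)=\log(1-ia\xi)$ and $\lambda=(\psi'(a_+)-\psi'(a_-))/(a_+-a_-)$. Then $\sum_l\psi'(a_l)\epsilon_l=-\lambda Q/2$. The products in \eqref{eq:fourier} for the two lists are $\varphi=\exp(-\beta\sum_l\psi(a_l))$ and $\varphi e^S$, where by Taylor's formula
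\[
 S=-\beta\sum_l\epsilon_l^2\int_0^1(1-s)\big(\psi''(a_l+s\epsilon_l)-\lambda\big)\,ds .
\]
For $a=\pm1+O(N^{-1/2})$, the difference
\[
 \psi''(a)-\lambda=\frac{\xi^2}{(1-ia\xi)^2}-\frac{\xi^2}{(1-ia_+\xi)(1-ia_-\xi)}
\]
has modulus $O(\min\{\xi^3,1\})$ and real part $(a_+^2+a_+a_-+a_-^2-3a^2)\xi^4+O(\xi^6)$, uniformly in $\xi$. Hence
\[
 |S|\le CQ\min\{\xi^3,1\},\qquad \re S=\beta Q\big[(1+O(N^{-1/2}))\xi^4+O(\xi^6)\big].
\]

The argument of $\varphi$ is $\beta\sum_l\arctan(a_l\xi)$, and $\sum_la_l=O(N^{-1})$. The odd function $a\mapsto\arctan(a\xi)-a\xi$ and its derivative are $O(\xi^3)$ on $[-2,2]$. The multiplicities of $a_+$ and $a_-$ differ by $O(1)$, and $a_++a_-=O(N^{-1})$. So the argument is $O(\xi/N+\xi^3)$, and
\[
 \re(\varphi e^S-\varphi)=\beta Q|\varphi|\big[(1+O(N^{-1/2}))\xi^4+O(\xi^6)\big].
\]
Since $(1+4\xi^2)^{-N/2}\le|\varphi|\le(1+\xi^2/4)^{-N/2}$, the integral of this expression against $\xi^{-2}d\xi$ is at least $Q(cN^{-3/2}-CN^{-5/2})$. By \eqref{eq:fourier}, $\E|z-\theta|-\E|q_A-\theta|\ge cQN^{-2}$.
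\end{proof}

\subsection{The optimal question in odd dimensions}

\begin{thm}\label{thm:odd}
Let $d$ be odd and sufficiently large, and let $k=(d+1)/2$. With $\Gamma_+,\Gamma_-,\gamma$ as in \eqref{eq:Tg}, let $t_d$ be the median of
\[
 \frac{\Gamma_++\gamma}{\Gamma_++\Gamma_-+2\gamma}.
\]
A question on $\F^d$ maximizes $\sep$ if and only if it agrees almost everywhere with $\pm\sign(\|Px\|^2-t_d)$ for an orthogonal projection $P$ of rank $k$.
\end{thm}
\begin{proof}
Let $g^\circ$ be the question $g_\theta$ with $\eta=1/d$ and $\theta$ the median of $z$. By Lemma~\ref{lem:rank},
\begin{equation}\label{eq:benchmark}
 J(g^\circ)\ge J_0-\frac{14\kappa^2}{3Nd^2}-O(N^{-4}).
\end{equation}
Let $f$ be any question with $J(f)\ge J(g^\circ)$, and associate $\alpha$, $A$, $P$ and $\delta$ with it. Since $d$ is odd, $\eta\ne0$. Proposition~\ref{prop:unequal} gives $\delta=O(N^{-3})$ and $\E f=O(N^{-2})$. By \eqref{eq:deficit}, both $\eta$ and $|A-A_P|$ are $O(N^{-1})$.

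Choose $\theta$ with $\E g_\theta=\E f$. By \eqref{eq:density} and the bound on the median, $\theta=O(N^{-3/2})$. With $e$ as in Lemma~\ref{lem:dist}, Lemma~\ref{lem:local} gives
\[
 \delta':=M(\theta)-\alpha=\E|z-\theta|-\E|q_A-\theta|+\E e\ge\frac cN|A-A_P|^2+\E e .
\]
Thus $\cE\le CN\delta'$ by Lemma~\ref{lem:dist}. The means of $f$ and $g_\theta$ agree, so Lemma~\ref{lem:high} yields
\[
 J(g_\theta)-J(f)\ge M(\theta)\delta'-C\delta'/N\ge c\,\cE/N .
\]
Hence $J(g_\theta)\ge J(f)$, with equality only if $f=g_\theta$ almost everywhere.

If $|\eta|\ge3/d$, Lemma~\ref{lem:rank} gives $J(g_\theta)\le J_0-6\kappa^2/(Nd^2)+O(N^{-4})$, which contradicts \eqref{eq:benchmark}. So $|\eta|=1/d$. After replacing $P$ by $I-P$ if necessary, $g_\theta$ equals $\pm f_t$ almost everywhere, where $f_t=\sign(\|Px\|^2-t)$ and $P$ has rank $k$.

It remains to optimize over $t\in(0,1)$. Let $\rho_u$ be the density of $u$. The right side of \eqref{eq:Tg} is jointly continuous in $u$ and $t$, so
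\[
 \frac d{dt}\ip{f_t}{Tf_t}=-4\rho_u(t)\,\E\,\sign\big(\Gamma_++\gamma-t(\Gamma_++\Gamma_-+2\gamma)\big).
\]
This is negative for $t<t_d$ and positive for $t>t_d$. Therefore $\sep(f_t)$ has its unique maximum at $t_d$, and the theorem follows.
\end{proof}

\end{document}
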